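# A cube-root limit on finite-sample valid tests of average effects in split-plot experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Ding (2022) test factorial effects in split-plot experiments by a Fisher randomization test with a cluster-robust Wald statistic. Its finite-sample guarantee covers only the hypothesis that no treatment affects any unit. We determine how far this guarantee can be extended to hypotheses about averages without giving up the power of the Wald test. Divide the $W$ whole-plots into prespecified groups, the largest containing $L$ whole-plots, and consider the hypothesis that the average effect is zero in every group. We seek a test that is valid at every sample size for all real potential outcomes. Under bounded fourth moments and non-degenerate covariances, it should also reject asymptotically whenever the Wald statistic from the fully-interacted aggregate regression exceeds its critical value by a fixed margin. For levels below $1/2$ and allocation proportions bounded away from zero, such a test exists if and only if $L=o(W^{1/3})$. We also characterize the alternatives detectable by tests with constant null rejection probability. For a main effect or interaction with unrestricted outcomes, all such tests have power equal to their level. Lastly, we bound the power available with few whole-plots, sharply so under uniform designs.

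*Keywords:* cluster-robust standard error, potential outcome, randomization inference, similar test, weak null hypothesis.

## 1. Introduction

A split-plot experiment randomizes one factor across whole-plots and another across the sub-plots inside them. Zhao and Ding (2022) justified regression analyses of such experiments by the randomization alone. They also proposed a studentized Fisher randomization test, to combine finite-sample exactness under the strong null hypothesis with asymptotic validity under the weak one. The strong null hypothesis, however, fails as soon as either factor has any effect. Their finite-sample guarantee then says nothing about a test of the other factor or of the interaction.

Existing finite-sample results need restrictions of other kinds. Wu and Ding (2021) give the same pair of guarantees under complete randomization. Caughey et al. (2023) cover one-sided bounds on every unit-level effect. Results on average effects use binary or bounded outcomes (Rigdon and Hudgens, 2015; Sandoval et al., 2026; Freidling, 2026). Sudijono et al. (2026) establish weak-null validity in settings that include Fisher's exact test and McNemar's test. For independent samples, Romano and Wolf (2000) combine finite-sample validity with asymptotic efficiency, again for bounded outcomes. Tests based on group-level estimates need those estimates to be Normal or symmetric (Ibragimov and Müller, 2010; Canay et al., 2017). Some restriction is unavoidable, because one unobserved outlier can cancel any average effect (Bahadur and Savage, 1956).

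We leave the outcomes unrestricted and vary the size of the groups over which effects are averaged. Our first and main result is a sharp threshold. Finite-sample validity costs no first-order power, relative to the Wald test and over populations with bounded fourth moments, exactly when the groups have $o(W^{1/3})$ whole-plots. For one contrast in a $2^2$ design, the $3N$ linear constraints of the strong null hypothesis on $N$ units can thus be reduced to any number of larger order than $W^{2/3}$.

Our second result concerns tests whose null rejection probability equals the level, as that of a Fisher randomization test does after tie-breaking. Such a test can detect a violation of a linear hypothesis if and only if two assignments together would reveal it. The closest earlier work is that of Dutz and Zhang (2025), who characterize hypotheses admitting group-invariance tests, and Zhong (2024), who builds tests from pairs of assignments. Our characterization covers all tests. Our third result bounds the power available with few whole-plots, and we apply it to the experiment that Zhao and Ding analyzed.

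We write $\|\cdot\|$ for the Euclidean or operator norm, $\preceq$ for the positive semi-definite order, and $\chi^2_d(\alpha)$ for the upper $\alpha$ quantile of $\chi^2_d$. Proofs are in the Supplementary Material.

## 2. Setting

### 2.1. Motivating examples

**Example 1.** Zhao and Ding re-analyzed a $3\times2$ experiment on 14 mice, with fatty acid delivery randomized across mice and Pten knockdown across neurons. With so few mice, they preferred the randomization $p$-values. The Pten effect is unmistakable, however, so the strong null hypothesis cannot justify the $p$-values for the other four effects.

**Example 2.** Consider a $2^2$ design with 70% of the whole-plots at level 0, four sub-plots per whole-plot split evenly, and no covariates. Let the potential outcomes in whole-plot $w$ under factor levels $(a,b)$ be $b\{1+1(w\le4)\}$. The whole-plot factor has no effect on any unit. Yet the studentized randomization test of the interaction at level 0.05 has limiting rejection probability at least $0.7^4+0.3^4>0.248$. The limiting variance is zero here, so the Normal approximation does not apply either.

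### 2.2. Split-plot randomization, potential outcomes, and null hypotheses

Factors A and B have $T_A,T_B\ge2$ levels. Whole-plot $w=1,\dots,W$ has $M_w$ sub-plots, and $N=\sum_wM_w$. Stage (I) assigns $W_a\geq1$ whole-plots to level $a$ completely at random. Independently, stage (II) assigns $M_{wb}\ge1$ sub-plots of whole-plot $w$ to level $b$ completely at random, independently across $w$. Write $Z_{ws}=(A_w,B_{ws})$ for the treatment of sub-plot $ws$, and let
$$p_a=W_a/W,\qquad q_{wb}=M_{wb}/M_w,\qquad \nu_w=WM_w/N.$$

The array $Y=\{Y_{ws}(z)\}$ of potential outcomes is fixed, with $z=(ab)$. Let $Y_{ws}(\cdot)$ be the vector of potential outcomes of sub-plot $ws$. Let $G$ be a matrix with $d$ linearly independent rows, each summing to zero, and with columns $g_z$.

Fix a partition $\mathcal P$ of the whole-plots into $k$ groups, the largest of size $L$. We study
$$H_{\mathcal P}:\quad\sum_{w\in I}\sum_{s=1}^{M_w}GY_{ws}(\cdot)=0\quad\text{for all }I\in\mathcal P.$$
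The case $L=W$ is the weak null hypothesis. The case $L=1$ says that every whole-plot has zero average effect. It is the null version, for the contrasts in $G$, of the between-whole-plot additivity of Zhao et al. (2018) and Mukerjee and Dasgupta (2022). Every $H_{\mathcal P}$ contains the unit-level hypothesis
$$H_{\rm U}:\quad GY_{ws}(\cdot)=0\quad\text{for all }ws,$$
which holds in Example 2.

A test maps the assignment and observed outcomes to a rejection probability, whose expectation we denote by $\mathrm{pow}(Y)$. At level $\alpha\in(0,1)$, the test is *valid* for $H$ if $\mathrm{pow}(Y)\le\alpha$ for all real arrays $Y\in H$. It is *similar* if equality holds throughout $H$.

### 2.3. The aggregate regression and its Wald test

Let $x_{ws}\in\mathbb R^J$ be covariates with $\sum_{ws}x_{ws}=0$. Define
$$\hat U_w(ab)=\frac{\nu_w}{M_{wb}}\sum_{s:B_{ws}=b}Y_{ws}(ab),\qquad \hat v_w(b)=\frac{\nu_w}{M_{wb}}\sum_{s:B_{ws}=b}x_{ws}.$$
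The first quantity is observed when $A_w=a$. Let $\hat r_w(b)=(1,\hat v_w(b)^{\rm T})^{\rm T}$. Its expectation $r_w$ is known and free of $b$.

For each $z=(ab)$, regress $\hat U_w(z)$ on $\hat r_w(b)$ over $\{w:A_w=a\}$. Denote the coefficient vector by $\tilde\theta_z$, the residuals by $e_w(z)$, and the Gram matrix divided by $W_a$ by $\hat M_z$. Let $\tilde\beta$ collect the intercepts, and let $\tilde V$ be its covariance estimator clustered by whole-plot. The Wald test rejects when
$$t^2=(G\tilde\beta)^{\rm T}(G\tilde VG^{\rm T})^{-1}G\tilde\beta\ \ge\ \chi^2_d(\alpha).$$

This is the fully-interacted aggregate regression of Zhao and Ding. With $J=0$ it gives the Horvitz–Thompson estimator. With $1-\nu_w^{-1}$ among the covariates it gives the estimator they recommend.

We let $W\to\infty$ with $T_A,T_B,J,G,\alpha$ fixed.

**Condition 1 (design and covariates).** The $p_a$ and $q_{wb}$ are bounded away from zero. For all $z=(ab)$, we have $W^{-1}\sum_wE\|\hat r_w(b)\|^4=O(1)$ and $\hat M_z^{-1}=O_{\mathbb P}(1)$.

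**Condition 2 (outcomes).** For all $z$, we have $W^{-1}\sum_wE\{\hat U_w(z)^4\}=O(1)$. In addition, $(WG\tilde VG^{\rm T})^{-1}=O_{\mathbb P}(1)$.

When the $\nu_w$ are bounded, both moment bounds follow from those of Zhao and Ding by Jensen's inequality. The whole-plot sizes may stay bounded or diverge. These conditions enter only our statements about power.

## 3. The cube-root threshold

### 3.1. Main result

A sequence of tests *tracks the Wald test* if, for every sequence of arrays satisfying Condition 2 and every $\iota>0$,
$$\mathbb P\{t^2\ge\chi^2_d(\alpha)+\iota\ \text{ and the test does not reject}\}\to0.$$

**Theorem 3.1.** Assume Condition 1 and $\alpha<1/2$. There exist tests that are valid for $H_{\mathcal P}$ at every $W$ and track the Wald test if and only if $L=o(W^{1/3})$.

The next two subsections give the two directions.

### 3.2. Lower bound

**Theorem 3.2.** Assume Condition 1, and suppose that $L\ge c_0W^{1/3}$ along a subsequence for some $c_0>0$. For every $\iota>0$, there are arrays satisfying Condition 2 such that, along this subsequence,

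(i) $\liminf\mathbb P\{t^2\ge\chi_d^2(\alpha)+1\}\ge1-\iota$;

(ii) every valid test for $H_{\mathcal P}$ has power at most $2\alpha$.

The arrays put an effect of order $W^{1/6}$ on about $W^{1/3}$ whole-plots of one group. This moves the Wald statistic while keeping fourth moments bounded, and a single sub-plot can cancel it. If the $M_w$ are bounded, the unit-level fourth moments are bounded too.

### 3.3. A test that attains the threshold

The test reveals the groups one at a time and bets against $H_{\mathcal P}$. Replicating a Gaussian payoff by such bets is the device behind the game-theoretic central limit theorem of Shafer and Vovk (2001); see also Koning and van Meer (2025).

Two difficulties arise here. First, losses are unbounded. We can nevertheless keep the capital non-negative, because the randomization bounds the kurtosis of each bet whatever the outcomes are. Second, the group totals may vary more than the cluster-robust covariance allows. This is itself evidence against $H_{\mathcal P}$, and we then bet on the excess variation.

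For coefficients $\theta=(\theta_z)$, a positive probability vector $\pi=(\pi_a)$, and a group $I_j$, define
$$R_w(\theta,\pi)=\pi_{A_w}^{-1}\sum_bg_{A_wb}\{\hat U_w(A_wb)-\theta_{A_wb}^{\rm T}\hat r_w(b)\},$$
$$X_j(\theta,\pi)=W^{-1/2}\sum_{w\in I_j}\Big\{R_w(\theta,\pi)+\sum_zg_z\theta_z^{\rm T}r_w\Big\},\qquad V_j(\theta,\pi)=W^{-1}\sum_{w\in I_j}R_w(\theta,\pi)R_w(\theta,\pi)^{\rm T}.$$
Let
$$\eta=\tfrac\alpha4\min(1,L^3/W)^{1/20},\qquad m=\lceil\eta k\rceil,\qquad \underline q=\min_{w,b}q_{wb}.$$
With $\mathcal N$ a standard Normal vector in $\mathbb R^d$, define
$$u(s,\Sigma)=\mathbb P\{\|s+\Sigma^{1/2}\mathcal N\|^2\ge(1+3\eta)\chi_d^2(\alpha-3\eta)\},$$
$$h_\kappa(y)=(1+y-|y|^3)\,1\{|y|\le(4\kappa)^{-1}\}.$$

**Step 1 (pilot).** Put the groups in a uniformly random order $I_1,\dots,I_k$, independent of the assignment. Fit the regressions of Section 2.3 to the first $m$ groups, obtaining $\hat\theta$. With $p=(p_a)$, set
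$$\hat V=\frac km\sum_{j\le m}V_j(\hat\theta,p),\qquad\Gamma=\hat V^{-1/2}\Big\{\frac km\sum_{j\le m}X_j(\hat\theta,p)X_j(\hat\theta,p)^{\rm T}\Big\}\hat V^{-1/2}.$$

**Step 2 (increments).** For $j\in\mathcal J=\{m+1,\dots,k-m\}$, let $p_a^j$ be the proportion of whole-plots at level $a$ in $I_j\cup\dots\cup I_k$. It is determined by the assignments of the earlier groups. Set
$$D_j=\hat V^{-1/2}X_j(\hat\theta,p^j),\qquad F_j=\hat V^{-1/2}V_j(\hat\theta,p^j)\hat V^{-1/2},\qquad\kappa_j=\Big(\frac{36}{\underline q^2\min_ap_a^j}\Big)^2.$$
Let $\Lambda_j$ be $\prod_{w\in I_j}p^j_{A_w}$ divided by the conditional probability of the realized $(A_w)_{w\in I_j}$ given the earlier groups. Let $\Lambda=\prod_{j\in\mathcal J}\Lambda_j$.

**Step 3 (bets).** Start with $K_m=\alpha$ and update $K_j=K_{j-1}h_{\kappa_j}(y_j)$. The pilot determines the form of $y_j$.

- *Case A: $\Gamma\preceq(1+\eta)I_d$.* Let
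$$S_j=\sum_{m<i\le j}D_i,\qquad\Sigma_j=\Gamma+2\eta I_d-\sum_{m<i\le j}D_iD_i^{\rm T}.$$
Take $y_j=\nabla_su(S_{j-1},\Sigma_{j-1})^{\rm T}D_j/K_{j-1}$ if $\Sigma_{j-1}\succeq\eta I_d$ and $K_{j-1}>0$. Otherwise take $y_j=0$.

- *Case B: all other $\Gamma$.* Let $\zeta$ be a leading unit eigenvector of $\Gamma$, and take
$$y_j=\eta^{-2}\{(\zeta^{\rm T}D_j)^2-\zeta^{\rm T}F_j\zeta\}.$$

Here $I_d$ is the identity matrix.

**Step 4 (decision).** Reject if $t^2\ge\chi^2_d(\alpha)$ and $\Lambda K_{k-m}\ge1$. Do not reject if $\mathcal J$ is empty, a required inverse does not exist, or some $p_a^j=0$.

**Theorem 3.3.** (i) The test is valid for $H_{\mathcal P}$ for every split-plot design, partition, and set of covariates.

(ii) Under Condition 1 and $L=o(W^{1/3})$, it tracks the Wald test.

The test rejects only when the Wald test does, so it inherits any asymptotic validity of that test under the weak null hypothesis. In the setting of (ii), suppose that Condition 2 holds and that $t^2$ diverges or has a continuous limiting distribution. Then the two tests agree with probability tending to one.

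## 4. Further limits on finite-sample inference

### 4.1. Similar tests

The test above may be conservative under $H_{\mathcal P}$. We next show that for factorial effects this cannot be avoided.

Consider any design with finitely many, and at least two, possible assignments. Let $H$ be any linear subspace of real arrays. Let $O(Z)$ be the set of array entries observed under assignment $Z$. Call a linear functional a *two-assignment constraint* if it vanishes on $H$ and involves only entries in $O(Z)\cup O(Z')$ for some possible $Z,Z'$.

**Theorem 4.1.** If $Y$ satisfies every two-assignment constraint, then every similar test for $H$ has $\mathrm{pow}(Y)=\alpha$. Otherwise some similar test has $\mathrm{pow}(Y)>\alpha$.

Call a test *trivial* if its power equals $\alpha$ at every array. Let $\mathbf e_z$ be the coordinate vector of treatment $z$.

**Corollary 1.** Assume split-plot randomization.

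(i) $H_{\rm U}$ has a non-trivial similar test if and only if the row space of $G$ contains $\mathbf e_z-\mathbf e_{z'}$ for some $z\ne z'$.

(ii) $H_{\mathcal P}$ has one if and only if $T_B=2$ and, for some $a$, the row space contains $\mathbf e_{a1}-\mathbf e_{a0}$ and some group consists of at most $W_a$ whole-plots, all with $M_{w0}=M_{w1}$.

A single standard main effect or interaction involves at least four treatments. All its similar tests are therefore trivial, even for $H_{\rm U}$. This includes any conditional randomization test that is similar after tie-breaking.

### 4.2. Few whole-plots

Let $L=1$ and $d=1$. For $q=(q_b)\in[0,1)^{T_B}$, define
$$\mu(q)=\max E\prod_{w=1}^W\{1-q_{b_w}1(A_w=a_w)\},$$
where the maximum is over all choices of treatments $(a_wb_w)$ with $g_{a_wb_w}\ne0$.

**Proposition 1.** If $q_{wb}\le q_b$ for all $w,b$, then every valid test for $H_{\mathcal P}$ has power at most $\alpha/\mu(q)$ at every array. If $q_{wb}=q_b$ for all $w,b$, as in a uniform design, then some valid test has power $\min\{1,\alpha/\mu(q)\}$ on a non-empty open set of arrays.

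## 5. Numerical example

For Example 1, Zhao and Ding report $(W_0,W_1,W_2)=(5,4,5)$ and a smallest $q_{w1}$ of 0.518. Allowing for rounding, $q_{w0}\le0.483$. Take $\alpha=0.05$ and test that an effect averages to zero within every mouse.

Three effects involve treatment $(10)$: the Pten effect, the first fatty acid effect, and their interaction. Choosing $(10)$ for every mouse gives $\mu\ge0.517^4$. No valid test of these effects has power above **0.70**, however large the effect.

For the other two effects, choose $(00)$ for seven mice and $(20)$ for the rest. Then
$$\mu\ge\binom{14}7^{-1}\sum_{i,l=0}^5\binom5i\binom5l\binom4{2-i+l}0.517^{\,i+l}>0.0656,$$
so the power is below **0.77**. These bounds concern effects that may cancel within a mouse. They do not restrict tests of the strong null hypothesis.

## 6. Discussion

With many whole-plots, finite-sample protection need not stop at the strong null hypothesis. It extends to zero average effects in groups of $o(W^{1/3})$ whole-plots, with no assumption on the outcomes. Larger groups force a loss of power at some populations with bounded fourth moments.

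Our construction establishes this boundary and is not tuned for applications. It uses a random ordering, and its constants require very large $W$. The tracking result covers the fully-interacted aggregate regression. We have not proved it for the weighted unit-level regressions.

---

# Supplementary Material

Section S1 proves the results in Section 3. Section S2 proves those in Section 4 and verifies Example 2.

## S1. The cube-root threshold

### S1.1. Notation and useful facts

In this subsection, assume Condition 1 and only the moment bound in Condition 2.

Suppose that $f_w$ depends only on stage (II) in whole-plot $w$. The variance formula for simple random sampling, together with independence across whole-plots, gives
$$W_a^{-1}\sum_{w:A_w=a}f_w=W^{-1}\sum_wEf_w+O_{\mathbb P}\Big\{W^{-1}\Big(\sum_wEf_w^2\Big)^{1/2}\Big\}.\tag{S1}$$
Since $\sum_wr_w=(W,0^{\rm T})^{\rm T}$, it follows that
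$$\bar v(z):=W_a^{-1}\sum_{w:A_w=a}\hat v_w(b)=O_{\mathbb P}(W^{-1/2}).$$

Let $\xi_w=\|r_w\|+\sum_b\{|\hat U_w(A_wb)|+\|\hat r_w(b)\|\}$. Then $\xi_w\geq1$, $\sum_w\xi_w^4=O_{\mathbb P}(W)$, and $\tilde\theta=O_{\mathbb P}(1)$.

Write $X_j^\circ=X_j(\tilde\theta,p)$, $V_j^\circ=V_j(\tilde\theta,p)$, and $V^\circ=\sum_jV_j^\circ$. We have
$$\sum_{j=1}^kX_j^\circ=\sqrt W\,G\tilde\beta,\qquad V^\circ=WG\tilde VG^{\rm T}+o_{\mathbb P}(1).\tag{S2}$$
The first identity holds because the residuals sum to zero under each treatment.

For the second, the sandwich formula shows that $WG\tilde VG^{\rm T}$ is obtained from $V^\circ$ by multiplying each $e_w(z)$ by the first entry of $\hat M_z^{-1}\hat r_w(b)$. The first row of $\hat M_z$ is $(1,\bar v(z)^{\rm T})$. That entry therefore differs from 1 by at most $o_{\mathbb P}(1)\xi_w$, uniformly in $w$. The total difference is at most $o_{\mathbb P}(1)W^{-1}\sum_w\xi_w^4$.

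Next, attach to the groups numbers that may depend on the data but not on the random order. Let $c_j$ be the number at position $j$. For any fixed set $\mathcal I$ of $n$ positions, the variance formula for simple random sampling gives
$$E\Big\{\Big(\sum_{j\in\mathcal I}c_j-\frac nk\sum_jc_j\Big)^2\,\Big|\,\text{data}\Big\}\le\frac{\min(n,k-n)}k\sum_jc_j^2.\tag{S3}$$
The means $\bar c^{\,j}$ of $c_j,\dots,c_k$ form a martingale in $j$. By Doob's inequality and (S3),
$$E\Big\{\max_{j\le k-m+1}\Big(k\bar c^{\,j}-\sum_ic_i\Big)^2\,\Big|\,\text{data}\Big\}\le\frac4\eta\sum_jc_j^2.\tag{S4}$$

### S1.2. Lemmas

Part (i) of the first lemma uses the exchangeable-pair moment argument of Chatterjee (2007). Part (ii) uses the standard induction for the inequality of Bonami (1970).

**Lemma S1.** Let the $A_w$ be independent with a common positive distribution $\pi$, and keep stage (II) unchanged. For arbitrary real functions $f_{ws}$, let $T_w=\sum_sf_{ws}(A_w,B_{ws})$. Put $\kappa_0=12/(\underline q^2\min_a\pi_a)$.

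(i) $ET_w^4\le\kappa_0(ET_w^2)^2$.

(ii) Every multilinear polynomial $P$ of degree at most $n$ in the $T_w$ satisfies $EP^4\le(3\kappa_0)^n(EP^2)^2$.

*Proof.* (i) Drop $w$, condition on $A=a$, and write $T=\mu_a+Q$ with $EQ=0$. Pick $i,l$ independently and uniformly from $\{1,\dots,M\}$. Let $Q'$ result from swapping $B_i$ and $B_l$. The pair $(Q,Q')$ is exchangeable, and
$$Q-Q'=\Delta_{il}:=f_i(B_i)+f_l(B_l)-f_i(B_l)-f_l(B_i),\qquad E(Q-Q'\mid B)=2Q/M.$$
Let $\Theta=(4M)^{-1}\sum_{i,l}\Delta_{il}^2$. Then $E\Theta=EQ^2$. Using $x^2+xy+y^2\le\frac32(x^2+y^2)$,
$$EQ^4=\tfrac M4E\{(Q-Q')(Q^3-Q'^3)\}\le3E(Q^2\Theta).$$

The variable $\Delta_{il}^2$ vanishes if $B_i=B_l$, and otherwise depends only on the unordered pair $\{B_i,B_l\}$. For $i\neq l$, each pair of distinct levels has probability at least $2\underline q^2$. Hence $\Theta\le EQ^2/(2\underline q^2)$ always, and $EQ^4\le3(EQ^2)^2/(2\underline q^2)$.

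With $m_a=E(T^2\mid A=a)$, we obtain
$$E(T^4\mid A=a)\le8\mu_a^4+8EQ^4\le12m_a^2/\underline q^2.$$
The claim follows from $\sum_a\pi_am_a^2\le(\sum_a\pi_am_a)^2/\min_a\pi_a$.

(ii) Centering and scaling preserve the form of $T_w$. We may therefore discard constant variables and assume $ET_w=0$ and $ET_w^2=1$. We induct on the number of variables, the case of a constant polynomial being trivial.

Write $P=T_wP_1+P_0$, where $P_0,P_1$ do not involve $T_w$ and $P_1$ has degree at most $n-1$. We have $|ET_w^3|\le\kappa_0^{1/2}$ and $4\kappa_0^{1/2}|P_1^3P_0|\le2\kappa_0P_1^4+2P_1^2P_0^2$. Thus
$$EP^4\le3\kappa_0EP_1^4+8E(P_1^2P_0^2)+EP_0^4.$$
Put $C=3\kappa_0\ge16$ and $s_i=EP_i^2$. By induction and the Cauchy–Schwarz inequality,
$$EP^4\le C^n(s_1^2+8C^{-1/2}s_0s_1+s_0^2)\le C^n(s_0+s_1)^2=C^n(EP^2)^2.\qquad\square$$

**Lemma S2.** If $\kappa\ge1$, $Ey\le0$, and $Ey^4\le\kappa(Ey^2)^2<\infty$, then $h_\kappa(y)\ge0$ and $Eh_\kappa(y)\le1$.

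*Proof.* Let $r=(4\kappa)^{-1}$. Non-negativity follows from $r\le1/4$. Let $\sigma^2=Ey^2$, which we may take to be positive. Then
$$Eh_\kappa(y)-1=-\mathbb P(|y|>r)+E(y;|y|\le r)-E(|y|^3;|y|\le r).$$
If $E(y^2;|y|>r)\ge\sigma^2/2$, the Cauchy–Schwarz inequality gives $\mathbb P(|y|>r)\ge r$. The right side is then at most $-r+r=0$.

Otherwise $E(y^2;|y|\le r)\ge\sigma^2/2$, so
$$E(|y|^3;|y|\le r)\ge r^{-1}E(y^4;|y|\le r)\ge\kappa\sigma^4.$$
Since $Ey\le0$, the first two terms sum to at most $E(-1-y;|y|>r)\le Ey^4\le\kappa\sigma^4$. $\square$

**Lemma S3.** If $\Sigma\succeq\eta I_d$ and $\Sigma'=\Sigma+DD^{\rm T}$, then $|\nabla_su(s,\Sigma')^{\rm T}D|\le\eta^{-1/2}\|D\|$ and
$$|u(s+D,\Sigma)-u(s,\Sigma')-\nabla_su(s,\Sigma')^{\rm T}D|\le3\eta^{-3/2}\|D\|^3.$$

*Proof.* Differentiating the Normal density $n$ times in direction $D$ multiplies it by $\|\Sigma^{-1/2}D\|^n$ times a Hermite polynomial with second moment $n!$. Since $u$ is the integral of an indicator, its $n$th derivative in this direction is at most $\sqrt{n!}\,\eta^{-n/2}\|D\|^n$ in absolute value. The same bound holds for $\Sigma'$, which gives the first claim.

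Let $\psi(x)=u(s+xD,\Sigma)$ and let $N_0$ be standard Normal. The expression in the second claim equals $\psi(1)-E\psi(N_0)-E\psi'(N_0)$, which vanishes for quadratic $\psi$. By Taylor's theorem, its absolute value is at most
$$(\tfrac16+\tfrac16E|N_0|^3+\tfrac12)\sup|\psi'''|\le\sup|\psi'''|\le\sqrt6\,\eta^{-3/2}\|D\|^3.\qquad\square$$

### S1.3. Proof of the main results

Theorem 3.1 follows from Theorem 3.3 and from Theorem 3.2 with $\iota<1-2\alpha$.

***Proof of Theorem 3.3(i).*** Fix $Y\in H_{\mathcal P}$. Condition on the order and on the assignments of the groups before $I_j$. This fixes all pilot quantities, $p^j$, $K_{j-1}$, and, in Case A, $S_{j-1}$ and $\Sigma_{j-1}$. If a pilot inverse fails to exist or some $p_a^j=0$, set the capital to zero.

Let $E_0$ denote expectation when the $A_w$, $w\in I_j$, are drawn independently from $p^j$. We have $E\hat U_w(z)=(W/N)\sum_sY_{ws}(z)$ and $E\hat r_w(b)=r_w$. Therefore
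$$E_0X_j(\hat\theta,p^j)=\frac{\sqrt W}N\sum_{w\in I_j}\sum_sGY_{ws}(\cdot)=0.$$

In Case A, $y_j$ is thus an affine function of variables of the form in Lemma S1, with $E_0y_j=0$.

In Case B, put $T_w=W^{-1/2}\zeta^{\rm T}\hat V^{-1/2}R_w(\hat\theta,p^j)$. Then
$$\eta^2y_j=\Big\{\sum_{w\in I_j}(T_w-E_0T_w)\Big\}^2-\sum_{w\in I_j}T_w^2.$$
The squares $T_w^2$ cancel, so this is multilinear of degree at most two. Its $E_0$-mean is $-\sum_w(E_0T_w)^2\le0$.

In both cases, Lemmas S1 and S2 give $E_0h_{\kappa_j}(y_j)\le1$. By the definition of $\Lambda_j$ and non-negativity of $h_{\kappa_j}$, the true conditional expectation of $\Lambda_jh_{\kappa_j}(y_j)$ is at most $E_0h_{\kappa_j}(y_j)$. Iterating gives $E(\Lambda K_{k-m})\le\alpha$. Markov's inequality completes the proof. $\square$

***Proof of Theorem 3.3(ii).*** Assume Condition 2. Put
$$\epsilon=L^3/W,\qquad\rho=\{L/(\eta W)\}^{1/2},\qquad\delta=\rho L=(\epsilon/\eta)^{1/2},\qquad\varphi=1-2m/k.$$
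Then $\eta\to0$, $\epsilon=O(\eta^{20})$, and $\delta=o(\eta)$. Since $k^{-1}\le L/W\le\epsilon$, eventually $0\le1-\varphi\le3\eta$.

Let $\omega_j=W^{-1/2}\sum_{w\in I_j}\xi_w$. Hölder's inequality gives
$$\sum_j\omega_j=O_{\mathbb P}(W^{1/2}),\qquad\sum_j\omega_j^2=O_{\mathbb P}(L),\qquad\sum_j\omega_j^4\le\frac{L^3}{W^2}\sum_w\xi_w^4=O_{\mathbb P}(\epsilon).\tag{S5}$$
The last bound is the source of the exponent $1/3$.

**Pilot estimates.** Apply (S3) and (S4) with $c_j$ equal to $W^{-1}$ times the contribution of $I_j$ to a treatment count or to a cross-product in the normal equations. In each case $\sum_jc_j^2=O_{\mathbb P}(L/W)$. Hence
$$\hat\theta-\tilde\theta=O_{\mathbb P}(\rho),\qquad\max_{j\in\mathcal J}\|p^j-p\|=O_{\mathbb P}(\rho).\tag{S6}$$
In particular, $\max_j\kappa_j=O_{\mathbb P}(1)$. By the same argument, the number $n_*$ of whole-plots in the last $m$ groups is at least $\eta W/2$ with probability tending to one.

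**Quadratic terms.** Uniformly in $j$, we have $\|X_j^\circ\|\le O_{\mathbb P}(1)\omega_j$ and $\|V_j^\circ\|\le O_{\mathbb P}(1)\omega_j^2$. By (S6), replacing $(\tilde\theta,p)$ by $(\hat\theta,p)$ or $(\hat\theta,p^j)$ changes $X_jX_j^{\rm T}$ and $V_j$ by at most $O_{\mathbb P}(\rho)\omega_j^2$.

These changes total $O_{\mathbb P}(\delta)$ over $\mathcal J$. They do so in the rescaled pilot sums too, because $(k/m)\sum_{j\le m}\omega_j^2$ has conditional mean $\sum_j\omega_j^2$.

Put $\Omega^\circ=\sum_jX_j^\circ X_j^{\circ\rm T}$. Applying (S3) and (S5) gives
$$\hat V=V^\circ+O_{\mathbb P}(\delta),\qquad\hat V^{1/2}\Gamma\hat V^{1/2}=\Omega^\circ+O_{\mathbb P}(\delta).\tag{S7}$$
Similarly, the sums of $V_j(\hat\theta,p^j)$ and $X_j(\hat\theta,p^j)X_j(\hat\theta,p^j)^{\rm T}$ over $\mathcal J$ are within $O_{\mathbb P}(\delta)$ of $\varphi V^\circ$ and $\varphi\Omega^\circ$. By (S2) and Condition 2, both $\hat V$ and $\hat V^{-1}$ are $O_{\mathbb P}(1)$. Consequently,
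$$\sum_{\mathcal J}D_jD_j^{\rm T}=\varphi\Gamma+O_{\mathbb P}(\delta),\qquad\sum_{\mathcal J}F_j=\varphi I_d+O_{\mathbb P}(\delta),\qquad\sum_{\mathcal J}(\|D_j\|^4+\|F_j\|^2)=O_{\mathbb P}(\epsilon).\tag{S8}$$

**The likelihood ratio.** We use the comparison of sampling with and without replacement due to Stam (1978). Condition on the order and the earlier groups, and let $n$ be the number of whole-plots in $I_j\cup\dots\cup I_k$.

After $i$ further whole-plots are revealed, the remaining proportion at level $a$ has mean $p_a^j$ and variance $p_a^j(1-p_a^j)i/\{(n-1)(n-i)\}$. Apply the chain rule for Kullback–Leibler divergence and bound each term by the $\chi^2$ divergence. This gives
$$E(-\log\Lambda_j\mid\text{past})\le\sum_{i<|I_j|}\frac{T_A\,i}{(n-1)(n-i)}\le\frac{T_A|I_j|^2}{n_*^2}.$$
Also $E(\Lambda\mid\text{order})\le1$. Therefore
$$E(\Lambda-1-\log\Lambda\mid\text{order})\le T_ALW/n_*^2=o_{\mathbb P}(\eta^2).$$
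The function $x-1-\log x$ is at least a positive constant times $\min\{(x-1)^2,1\}$. Hence $\Lambda=1+o_{\mathbb P}(\eta)$.

It now suffices to show that $K_{k-m}\ge1+\eta$ on $\{t^2\ge\chi_d^2(\alpha)+\iota\}$, apart from an event of vanishing probability.

**Case B.** By (S8), in this case
$$\sum_{\mathcal J}y_j\ge\eta^{-2}\{\varphi\eta-O_{\mathbb P}(\delta)\}\to\infty,\qquad\sum_{\mathcal J}y_j^2=O_{\mathbb P}(\epsilon/\eta^4)=o_{\mathbb P}(1).$$
Thus no truncation occurs, with probability tending to one. Since $\log(1+y-|y|^3)\ge y-y^2$ near zero, $K_{k-m}\to\infty$.

**Case A: the linear term.** The function $X_j(\theta,\pi)$ is affine in $\theta$ and in $(\pi_a^{-1})$ separately. We can therefore split $\sum_{\mathcal J}\{X_j(\hat\theta,p^j)-X_j^\circ\}$ into three parts.

(a) Changing only $\theta$ contributes $\sum_zg_z(\hat\theta_z-\tilde\theta_z)^{\rm T}\sum_{\mathcal J}c_{jz}$, where
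$$c_{jz}=W^{-1/2}\sum_{w\in I_j}\{r_w-p_a^{-1}1(A_w=a)\hat r_w(b)\}.$$
Here $\sum_jc_{jz}=-\sqrt W(0,\bar v(z)^{\rm T})^{\rm T}=O_{\mathbb P}(1)$ and $\sum_j\|c_{jz}\|^2=O_{\mathbb P}(L)$. By (S3) and (S6), the contribution is $O_{\mathbb P}(\rho\sqrt L)$.

(b) Changing only $\pi$ contributes, for each $a$, the sum $\sum_{\mathcal J}(1/p_a^j-1/p_a)c_j$, where
$$c_j=W^{-1/2}\sum_{w\in I_j:A_w=a}\ \sum_bg_{ab}e_w(ab).$$
Here $\sum_jc_j=0$ and $\sum_j\|c_j\|^2=O_{\mathbb P}(L)$. Write $c_j=(c_j-\bar c^{\,j})+\bar c^{\,j}$.

Given the data, the first terms are martingale differences in the random order, and the multipliers $1/p_a^j-1/p_a$ are predictable. After truncating the multipliers at $C\rho$, the weighted sum has conditional second moment at most $C^2\rho^2\sum_j\|c_j\|^2$. By (S6), the untruncated sum is $O_{\mathbb P}(\rho\sqrt L)$. By (S4), the second terms contribute $O_{\mathbb P}(\rho\sqrt{L/\eta})$.

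(c) The cross term is at most $O_{\mathbb P}(\rho^2)\sum_j\omega_j=O_{\mathbb P}(\rho^2\sqrt W)$.

All three parts are $O_{\mathbb P}\{L/(\eta\sqrt W)\}=o_{\mathbb P}(1)$. By (S2) and (S3),
$$\sum_{\mathcal J}X_j^\circ=\varphi\sqrt W\,G\tilde\beta+O_{\mathbb P}(1)\,(\eta\operatorname{tr}\Omega^\circ)^{1/2}.$$
On the event of Case A, (S7) bounds $\operatorname{tr}\Omega^\circ$ by an $O_{\mathbb P}(1)$ variable. Together with (S2) and (S7), this gives on that event
$$\|S_{k-m}\|\ge\{1-o_{\mathbb P}(1)\}|t|-o_{\mathbb P}(1).\tag{S9}$$

**Case A: the capital.** Each statement in this part holds on Case A outside an event of vanishing probability. By (S8),
$$\Sigma_{k-m}=(1-\varphi)\Gamma+2\eta I_d+O_{\mathbb P}(\delta).$$
Hence $\eta I_d\preceq\Sigma_{k-m}\preceq7\eta I_d$, and all $\Sigma_j\succeq\eta I_d$. Also by (S8), $\sum_{\mathcal J}\|D_j\|^2=O_{\mathbb P}(1)$ and $\max_j\|D_j\|=O_{\mathbb P}(\eta^5)$. It follows that
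$$\eta^{-3/2}\max_j\|D_j\|\le\min_j(4\kappa_j)^{-1},\qquad4\eta^{-7/2}\sum_{\mathcal J}\|D_j\|^3\le\eta.\tag{S10}$$

We claim that, for $m\le j\le k-m$,
$$K_j\ge u(S_j,\Sigma_j)+3\eta-4\eta^{-7/2}\sum_{m<i\le j}\|D_i\|^3.\tag{S11}$$
For $j=m$, we have $\Sigma_m\preceq(1+3\eta)I_d$, so $u(0,\Sigma_m)\le\alpha-3\eta$ and the claim holds.

Suppose it holds at $j-1$. Then $K_{j-1}\ge\eta$ by (S10). Lemma S3 gives $|y_j|\le\eta^{-3/2}\|D_j\|$, so no truncation occurs, and
$$K_j\ge K_{j-1}+\nabla_su(S_{j-1},\Sigma_{j-1})^{\rm T}D_j-\eta^{-7/2}\|D_j\|^3.$$
The second part of Lemma S3 now gives (S11) at $j$.

Finally, suppose that $t^2\ge\chi_d^2(\alpha)+\iota$. By (S9), $\|S_{k-m}\|$ exceeds the radius in the definition of $u$ by some fixed $\iota'>0$. For large $W$,
$$u(S_{k-m},\Sigma_{k-m})\ge1-\mathbb P(\sqrt{7\eta}\,\|\mathcal N\|>\iota')\ge1-\eta.$$
Then (S10) and (S11) give $K_{k-m}\ge1+\eta$. $\square$

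***Proof of Theorem 3.2.***

**A baseline array.** Choose numbers $o_{ws}$ with $\sum_so_{ws}=0$ and $\sum_so_{ws}^2=M_w-1$. For signs $\sigma_w\in\{-1,1\}$, let
$$Y_{ws}^0(z)=\nu_w^{-1}\sigma_w(1+\sqrt{M_w}\,o_{ws})\quad\text{for all }z.$$
This array satisfies the strong null hypothesis. It has $\hat U_w(ab)=\sigma_w\Xi_w(b)$, where $\Xi_w(b)$ does not depend on the signs and
$$E\{\Xi_w(b)\Xi_w(b')\}=1(b=b')/q_{wb}.$$
By Lemma S1(i), the fourth moments of the $\Xi_w(b)$ are uniformly bounded.

For independent random signs, $\sum_b\|W^{-1}\sum_w\sigma_wE\{\Xi_w(b)\hat r_w(b)\}\|^2$ has mean $O(W^{-1})$. Fix signs for which it is no larger than its mean. By (S1), the baseline regression coefficients are then $O_{\mathbb P}(W^{-1/2})$. Off the subsequence, we use this array.

**Adding an effect.** Choose $z_0=(a_0b_0)$ with $g_{z_0}\ne0$. Choose $n=\lfloor c_0W^{1/3}\rfloor$ whole-plots from the largest group. Obtain $Y$ by adding $C\sqrt W/(n\nu_w)$ to $Y^0_{ws}(z_0)$ for all their sub-plots, where $C>0$ is a constant.

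The additions to $\hat U_w(z_0)$ have mean fourth power $C^4W/n^3=O(1)$ over the $W$ whole-plots. Their mean square is $C^2/n=o(1)$. Hence the moment bound in Condition 2 holds, and the Cauchy–Schwarz inequality gives $\tilde\theta=o_{\mathbb P}(1)$. The residuals therefore differ from $\sigma_w\Xi_w(b)$ by $o_{\mathbb P}(1)$ in mean square. By (S1) and (S2),
$$WG\tilde VG^{\rm T}=\sum_{z=(ab)}p_a^{-1}\Big(W^{-1}\sum_wq_{wb}^{-1}\Big)g_zg_z^{\rm T}+o_{\mathbb P}(1).$$
The leading matrix lies between $GG^{\rm T}$ and a fixed multiple of it, so Condition 2 holds.

Each intercept equals the sample mean of $\hat U_w(z)$ minus the inner product of the slope with $\bar v(z)$. The fraction of the $n$ chosen whole-plots at level $a_0$ is $p_{a_0}+o_{\mathbb P}(1)$. Thus
$$\sqrt W\,G\tilde\beta=Cg_{z_0}+\sqrt W\,G\tilde\beta^0+o_{\mathbb P}(1),$$
where $\tilde\beta^0$ is the baseline estimator. The middle term is $O_{\mathbb P}(1)$ and does not depend on $C$. A sufficiently large $C$ proves (i).

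**Hiding the effect.** Fix one sub-plot in the largest group. Form $Y'$ by subtracting $CN/\sqrt W$ from its potential outcome under $z_0$. Form $Y''$ by adding that amount to its potential outcomes under all $z\ne z_0$. Since $\sum_zg_z=0$, both arrays lie in $H_{\mathcal P}$.

If this sub-plot does not receive $z_0$, the data under $Y$ and $Y'$ coincide. If it does, the data under $Y$ and $Y''$ coincide. Therefore $\mathrm{pow}(Y)\le\mathrm{pow}(Y')+\mathrm{pow}(Y'')\le2\alpha$. $\square$

## S2. Further limits on finite-sample inference

### S2.1. Lemmas

**Lemma S4** (see Day, 1957). On the bounded real functions on any abelian group, there is a translation-invariant linear functional $\mathfrak m$ with $\inf f\le\mathfrak m(f)\le\sup f$.

The next proof adapts an averaging argument from the theory of periodic decompositions (Laczkovich and Révész, 1990).

**Lemma S5.** Let $H_1,\dots,H_n$ be subspaces of $H$. Let $f_i$ be a bounded function on $H$ that is invariant under translation by $H_i$, and suppose that $\sum_if_i\equiv0$. If $Y^1,\dots,Y^n\in H$ satisfy $Y^i-Y^l\in H_i+H_l$ for all $i,l$, then $\sum_if_i(Y^i)=0$.

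*Proof.* We induct on $n$, the case $n=1$ being trivial. Let $f_i^*(Y)$ be the invariant mean of $Y'\mapsto f_i(Y+Y')$ over $Y'\in H_n$. Then $f_i^*$ is bounded and invariant under $H_i+H_n$, and
$$f_n=f_n^*=-\sum_{i<n}f_i^*.$$
The functions $f_i-f_i^*$, $i<n$, are $H_i$-invariant and sum to zero. By induction and then by invariance,
$$\sum_{i<n}f_i(Y^i)=\sum_{i<n}f_i^*(Y^i)=\sum_{i<n}f_i^*(Y^n)=-f_n(Y^n).\qquad\square$$

### S2.2. Proof of the main results

***Proof of Theorem 4.1.*** Suppose that $Y$ satisfies all two-assignment constraints. For each $Z,Z'$, its restriction to $O(Z)\cup O(Z')$ then lies in the corresponding projection of $H$. Choose $Y^{ZZ'}\in H$ that agrees with $Y$ on these entries, and put $Y^Z=Y^{ZZ}$.

Let $H_Z$ consist of the arrays in $H$ that vanish on $O(Z)$. Then
$$Y^Z-Y^{Z'}=(Y^Z-Y^{ZZ'})+(Y^{ZZ'}-Y^{Z'})\in H_Z+H_{Z'}.$$
For a similar test $\phi$, define $f_Z(Y')=\mathbb P(Z)\{\phi(Z,Y'_{O(Z)})-\alpha\}$ on $H$. These functions satisfy the assumptions of Lemma S5. Hence $\mathrm{pow}(Y)-\alpha=\sum_Zf_Z(Y^Z)=0$.

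Conversely, suppose that a two-assignment constraint $\ell$ has $\ell(Y)>0$. Write $\ell=\ell_1-\ell_2$, where $\ell_1$ involves only $O(Z)$, $\ell_2$ involves only $O(Z')$, and $Z\ne Z'$. For small $c>0$, reject with probability

- $\alpha+c\tanh(\ell_1)/\mathbb P(Z)$ under $Z$;
- $\alpha-c\tanh(\ell_2)/\mathbb P(Z')$ under $Z'$;
- $\alpha$ under every other assignment.

The power is $\alpha+c\{\tanh(\ell_1)-\tanh(\ell_2)\}$. It equals $\alpha$ on $H$ and exceeds $\alpha$ at $Y$. $\square$

***Proof of Corollary 1.*** By Theorem 4.1, a non-trivial similar test exists exactly when there is a non-zero two-assignment constraint.

A constraint for $H_{\rm U}$ attaches a vector in the row space of $G$ to each sub-plot. Two assignments reveal at most two entries per sub-plot, and the vector's entries sum to zero. Each non-zero vector must thus be a multiple of some $\mathbf e_z-\mathbf e_{z'}$. Conversely, such a vector on one sub-plot is a two-assignment constraint. This proves (i).

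For $H_{\mathcal P}$, the vector is common to all sub-plots of a group. If it is non-zero, every sub-plot of that group receives $z$ under one assignment and $z'$ under the other. Each whole-plot displays all levels of B under each assignment. Hence $T_B=2$ and $\{z,z'\}=\{(a0),(a1)\}$ for some $a$. The whole group must be at level $a$, and its two stage (II) assignments must be complementary. Such assignments exist exactly under the stated conditions. $\square$

***Proof of Proposition 1.*** Take treatments attaining $\mu(q)$ and permute them uniformly at random across the whole-plots. Independently, choose one sub-plot uniformly from each whole-plot. Given any $Y$, change that sub-plot's potential outcome under the chosen treatment so that its whole-plot has zero average effect. The resulting random array $Y'$ lies in $H_{\mathcal P}$.

Fix an assignment. Permuting its stage (I) labels uniformly reproduces the stage (I) distribution. The probability that none of the chosen entries is observed is therefore at least $\mu(q)$. Hence
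$$\alpha\ge E\,\mathrm{pow}(Y')\ge\mu(q)\,\mathrm{pow}(Y).$$

Now let $q_{wb}=q_b$. Reject with probability $\min\{1,\alpha/\mu(q)\}$ if every observed entry $Y_{ws}(z)$ with $g_z\ne0$ satisfies $g_zY_{ws}(z)>0$. Otherwise do not reject.

Under $H_{\mathcal P}$, each whole-plot has an entry with $g_z\neq0$ that violates this inequality. Choose one in each whole-plot. All are unobserved with probability at most $\mu(q)$, so the test is valid. It has the stated power on the open set where all entries with $g_z\ne0$ satisfy the inequality. $\square$

***Verification of Example 2.*** Here $t^2$ is the squared robust two-sample statistic comparing the within-whole-plot differences across the levels of A. These differences are $\ell_w=1+1(w\le4)$. If whole-plots 1 to 4 all receive level $a$, then
$$t^2=\frac{(4/W_a)^2}{4(1-4/W_a)/W_a^2}>4.$$
The probability that they share a level tends to $0.7^4+0.3^4$.

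Whole-plot $w$ always shows the outcomes $\{0,0,\ell_w,\ell_w\}$. Under re-randomization, its difference is $-\ell_w$, $0$, or $\ell_w$ with probabilities $1/6$, $2/3$, and $1/6$, independently across $w$. By Lyapunov's theorem and the law of large numbers, the reference distribution of $t^2$ converges to $\chi_1^2$. Since $\chi_1^2(0.05)<4$, the test rejects on the event above for all large $W$. $\square$
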